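# Sharp Finite-time Bounds for the Knowledge-Gradient Policy without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian ranking and selection with $M$ alternatives, a normal prior and $N$ noisy measurements. We prove that the expected opportunity cost of the knowledge-gradient policy is at most $M/\sqrt N$ for every correlated prior and $\sqrt{M/N}$ for every independent prior, up to logarithmic factors and a factor depending on the largest prior variance. Both rates are sharp up to logarithms. The policy therefore earns a fraction of the optimal value that tends to one at an explicit rate. The earlier ratio guarantee tended to $1-1/e$ and required submodularity. For each fixed nonsingular prior, we also show that the opportunity costs of the knowledge-gradient policy and the optimal policy have the same leading term, including its constant.

## 1 Introduction

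In ranking and selection, an experimenter spends a limited number of noisy measurements on finitely many alternatives and then recommends one. The Bayes-optimal policy solves a dynamic program that is usually intractable. The knowledge-gradient (KG) policy instead takes the measurement that would be best if it were the last. We ask how much this costs.

Gupta and Miescke introduced the policy [10]. Frazier, Powell and Dayanik developed it for independent [8] and correlated [9] beliefs. They proved consistency and gave suboptimality bounds that do not vanish as the budget grows. Bect, Bachoc and Ginsbourger proved consistency for Gaussian processes [4]. Ryzhov found the limiting sampling proportions [14], and Yang, Gao and Ho showed that KG is not asymptotically optimal when the true means are fixed [18].

Wang and Powell [17] gave the ratio $1-(1-1/N)^N$ for a surrogate objective, the prior-value, assuming that the value of information is submodular. That assumption can fail [7]. Their bound for the usual objective needs adaptive submodularity, which they show fails for independent normal priors. Li and Gao [13] bounded the frequentist error of KG under independent noninformative beliefs. Their bounds apply after a random time that cannot be computed, or after a forced sampling stage. Takeno [16] lists the finite-sample analysis of KG under Gaussian process priors as open.

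More is known for other policies. Upper confidence bound methods have guarantees in terms of information gain [15], and Bayesian bounds of order $\sqrt{M/N}$ up to logarithms [19]. For a fixed smooth prior and Bernoulli rewards, Komiyama, Ariu, Kato and Qin [12] identified the optimal rate $1/N$ within a factor of $4.8$. Kato [11] studied exact constants. Both of these works use specially designed two-stage procedures.

We prove three results about the unmodified KG policy. First, Theorem 4.8 bounds its opportunity cost for every normal prior and every budget. It gives approximation ratios tending to one, for both the usual value and the prior-value, with no submodularity assumption. Second, Section 5 shows that the worst-case opportunity-cost rates are sharp up to logarithms, and that no positive ratio holds uniformly over all problems. Third, Theorem 6.1 shows that for a fixed nonsingular prior, the ratio of the KG opportunity cost to the optimal one tends to one. Our results concern the normal model, and we have not optimized constants or logarithms. For small budgets in submodular problems, they do not imply the bound in [17].

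Sections 2 and 3 describe the model and the policy. Section 4 contains the finite-time analysis, Section 5 the lower bounds, and Section 6 the comparison with the optimal policy. Longer proofs are in the appendix.

## 2 Ranking and Selection Problems

Let $\mathcal X$ be a set of $M\ge2$ alternatives with unknown means $\mu\sim\mathcal N(\theta^0,\Sigma^0)$. The matrix $\Sigma^0$ may be singular. Measuring $x$ reveals $\mu_x$ plus independent normal noise, and we choose units in which the noise variance is one.

Let $\mathcal F^n$ be the history after $n$ measurements and $\mathcal N(\theta^n,\Sigma^n)$ the posterior. If $x$ is measured next, then
$$
\theta^{n+1}=\theta^n+g^nZ^{n+1},\qquad \Sigma^{n+1}=\Sigma^n-g^n(g^n)^\top,\qquad g^n=\frac{\Sigma^ne_x}{\sqrt{1+\Sigma^n_{xx}}},
$$
where $Z^{n+1}$ is standard normal given $\mathcal F^n$. After $N\ge1$ measurements we recommend an alternative with the largest posterior mean.

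Define the value of perfect information, the value of a policy $\pi$, and its expected opportunity cost by
$$
V=\mathbb E\max_x\mu_x-\max_x\theta_x^0,\qquad G^\pi=\mathbb E^\pi\max_x\theta^N_x-\max_x\theta^0_x,\qquad R^\pi=V-G^\pi .
$$
Let $v(z)$ be the value of a fixed allocation $z$ of measurements. The *prior-value* [17] is $F^\pi=\mathbb E\,v(z^\pi)$, where $z^\pi$ is the random allocation made by $\pi$. We write $G^*,F^*,R^*$ for the optima over all policies. Note that $G^*,F^*\le V$.

Throughout,
$$
\lambda^2=1+\max_x\Sigma^0_{xx},\qquad \Lambda=\log(e\lambda^2MN).
$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. In Section 6 and Appendix A.4 they may also depend on the prior.

The conditional opportunity cost $\mathrm{OC}^n=\mathbb E[\max_x\mu_x\mid\mathcal F^n]-\max_x\theta^n_x$ is a supermartingale by Jensen's inequality, as in [4]. It satisfies $R^\pi=\mathbb E\,\mathrm{OC}^N$. The standard bound on Gaussian maxima gives
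$$
0\le \mathrm{OC}^n\le\lambda\sqrt{2\log M}.\tag{1}
$$

## 3 Knowledge Gradient

The *leader* of a set of alternatives is its member with the largest posterior mean, with ties broken by a fixed order. Suppress the time index, let $b$ be the leader of $\mathcal X$, and put
$$
\Delta_y=\theta_b-\theta_y,\qquad \sigma_y^2=(e_y-e_b)^\top\Sigma(e_y-e_b),\qquad s_{yx}=\frac{|\Sigma_{yx}-\Sigma_{bx}|}{\sqrt{1+\Sigma_{xx}}},\qquad \bar s_y=\max_xs_{yx}.
$$
These definitions give
$$
2\lambda\ \ge\ \bar s_y\ \ge\ \frac{\|\Sigma(e_y-e_b)\|_\infty}{\lambda}\ \ge\ \frac{\sigma_y^2}{2\lambda}.\tag{2}
$$

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. The expected increase in $\max_y\theta_y$ from measuring $x$ is
$$
\nu_x=\mathbb E\max_y\Big(\frac{\Sigma_{yx}-\Sigma_{bx}}{\sqrt{1+\Sigma_{xx}}}\,Z-\Delta_y\Big).
$$
KG measures an alternative attaining $\nu=\max_x\nu_x$, with any fixed rule for ties.

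Write $H(\Delta,s)=\mathbb E(sZ-\Delta)^+$ and $h(u)=H(u,1)$. Since the term $y=b$ above is zero,
$$
\max_yH(\Delta_y,s_{yx})\le\nu_x\le\sum_{y\ne b}H(\Delta_y,s_{yx}).\tag{3}
$$
We have $H(\Delta,s)=s\,h(\Delta/s)$ and $h(u)e^{u^2/2}=\int_0^\infty t\phi(t)e^{-ut}\,dt$. Hence, for $0<s\le s'$ and $0\le u\le u'$,
$$
H(\Delta,s)\le\frac{s}{s'}H(\Delta,s'),\qquad h(u')\le h(u)\,e^{-(u'^2-u^2)/2}.\tag{4}
$$
The inequality $(u+t)^2\le2u^2+2t^2$ gives the first of the following bounds for $u\ge0$, and Markov's inequality gives the second:
$$
\Phi(-u)\ge e^{-u^2}/\sqrt8,\qquad h(u)\ge\Phi(-u-1).\tag{5}
$$

## 4 Finite-time Analysis of the Knowledge Gradient Policy

A greedy algorithm is usually analyzed by comparing its one-step gain with the remaining loss. That comparison fails here, because $\nu$ can be exponentially smaller than the opportunity cost. We count steps instead. Section 4.1 shows that, until the opportunity cost is small, KG keeps moving a difference of posterior means that is close to zero. Section 4.2 bounds how often this can happen. Section 4.3 derives the guarantees.

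### 4.1 Resolved States

The following definition is motivated by Ryzhov's limiting allocation [14], in which suboptimal alternatives are sampled in inverse proportion to their gaps.

**Definition 4.1.** For $\eta>0$, a state is *$\eta$-resolved* if $\sigma_y^2\le\max\{2\Delta_y/\eta,\ \eta^{-2}\}$ for every $y$.

Let $\mathcal P$ be the set of unordered pairs $\{i,j\}$ for which $\mu_i-\mu_j$ has positive prior variance.

**Lemma 4.2.** *If the state at time $n$ is $\eta$-resolved, then*
$$
\mathrm{OC}^n\le\frac{\log(eM)}{\eta}\qquad\text{and}\qquad \mathrm{OC}^n\le\frac1\eta\sum_{\{i,j\}\in\mathcal P}\mathbb E\big[e^{-\eta|\mu_i-\mu_j|/2}\,\big|\,\mathcal F^n\big].
$$

*Proof.* Condition on $\mathcal F^n$ and let $X_y=\mu_y-\mu_b\sim\mathcal N(-\Delta_y,\sigma_y^2)$. Then $\mathbb Ee^{\eta X_y}\le e^{1/2}$. The first bound follows from
$$
\mathrm{OC}^n=\mathbb E\max_yX_y\le\eta^{-1}\log\sum_y\mathbb Ee^{\eta X_y}.
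$$

For the second, it suffices to show that $\mathbb EX_y^+\le\eta^{-1}\mathbb Ee^{-\eta|X_y|/2}$ when $\sigma_y>0$. If $\Delta_y\ge\eta\sigma_y^2/2$, the density of $X_y$ at $t>0$ is at most $e^{-\eta t}$ times its density at $-t$. Thus $\mathbb EX_y^+\le\mathbb E[|X_y|e^{-\eta|X_y|}]$, and we use $ue^{-u/2}\le1$.

Otherwise $\sigma_y\le1/\eta$ and $\Delta_y\le1/(2\eta)$. Then $\mathbb EX_y^+\le0.4/\eta$ and $\mathbb E|X_y|\le1.3/\eta$. Jensen's inequality gives $\mathbb Ee^{-\eta|X_y|/2}\ge e^{-0.65}>0.4$. ∎

**Lemma 4.3.** *Let $\ell=\eta\lambda$ satisfy $\ell^2\ge\log(eM)$. If KG measures $x$ in a state that is not $\eta$-resolved, then some $y$ satisfies*
$$
s_{yx}>\bar s_y/16\qquad\text{and}\qquad\Delta_y\le3\ell\,s_{yx}.
$$

*Proof.* Some $y'$ has $\sigma_{y'}^2>\eta^{-2}$ and $\Delta_{y'}<\eta\sigma_{y'}^2/2$. By (2) and (3),
$$
\nu\ge\frac{\sigma_{y'}^2}{2\lambda}h(\ell)\ge\frac{\lambda h(\ell)}{2\ell^2}.\tag{6}
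$$

Let $Y=\{y:s_{yx}\le\bar s_y/16\}$. For all $y$ and $t\ge0$, we have $\nu\ge H(\Delta_y,\bar s_y)\ge\Phi(-t)(\bar s_yt-\Delta_y)^+$. Therefore, for $y\in Y$,
$$
(s_{yx}|Z|-\Delta_y)^+\le\tfrac18\big(\bar s_y|Z|/2-\Delta_y\big)^+\le\frac{\nu}{8\,\Phi(-|Z|/2)} .
$$
The right side does not depend on $y$. By (5) and $\mathbb Ee^{Z^2/4}=\sqrt2$, its expectation is at most $\nu/2$. Hence
$$
\nu=\nu_x\le\nu/2+\sum_{y\notin Y}H(\Delta_y,s_{yx}),
$$
so some $y\notin Y$ has $H(\Delta_y,s_{yx})\ge\nu/(2M)$.

Since $s_{yx}\le2\lambda$, (6) gives $h(\Delta_y/s_{yx})\ge h(\ell)/(8M\ell^2)$. By (4), $(\Delta_y/s_{yx})^2\le\ell^2+2\log(8M\ell^2)\le9\ell^2$. ∎

We call such a $y$ a *witness*.

### 4.2 The Number of Unresolved Steps

Counting near ties separately for all pairs would give the wrong dependence on $M$. We compare leaders of sets instead, an idea taken from the kinetic tournaments of [3].

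**Definition 4.4.** A *match* consists of bounded stopping times $\alpha\le\beta$ and disjoint nonempty $\mathcal F^\alpha$-measurable sets $A,A'\subseteq\mathcal X$. For $\alpha\le n<\beta$, its *contestants* are the current leaders $a$ of $A$ and $a'$ of $A'$. Its *gap* is $\gamma_n=|\theta^n_a-\theta^n_{a'}|$ and its *speed* is $u_n=|g^n_a-g^n_{a'}|$.

The next lemma is a discrete form of the classical convexity bound on martingale local time.

**Lemma 4.5.** *For every match and every $\mathcal F^\alpha$-measurable $w>0$,*
$$
\mathbb E\Big[\sum_{n=\alpha}^{\beta-1}\frac{u_n^2}{w}\mathbf 1\{\gamma_n+u_n\le w\}\,\Big|\,\mathcal F^\alpha\Big]\le C\,\mathbb E\Big[\max_{y\in A\cup A'}(\theta_y^\beta-\theta_y^\alpha)\,\Big|\,\mathcal F^\alpha\Big].
$$

*Proof.* Let
$$
\Psi_n=w\log\big(e^{\max_A\theta^n/w}+e^{\max_{A'}\theta^n/w}\big),\qquad\chi(t)=\log(1+e^t).
$$
Bound $\Psi_{n+1}$ from below using the contestants at time $n$. This gives
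$$
\mathbb E[\Psi_{n+1}-\Psi_n\mid\mathcal F^n]\ge w\,\mathbb E_Z\big[\chi(t+u_nZ/w)-\chi(t)-\chi'(t)u_nZ/w\big],
$$
where $|t|=\gamma_n/w$. The integrand is nonnegative by convexity.

If $\gamma_n+u_n\le w$ and $|Z|\le1$, both arguments of $\chi$ lie in $[-1,1]$, where $\chi''\ge1/6$. So the expected increment is at least $cu_n^2/w$ whenever $\gamma_n+u_n\le w$. Now sum over $n$ and use $\Psi_\beta-\Psi_\alpha\le\max_{y\in A\cup A'}(\theta^\beta_y-\theta^\alpha_y)$. ∎

For the rest of this section, let
$$
\kappa=\lambda M\Lambda^6 .
$$
If $\Sigma^0$ is diagonal, all statements also hold with $\kappa=\sqrt M\,\Lambda^2$.

**Proposition 4.6.** *Let $\ell=\eta\lambda$ satisfy $\ell^2\ge\log(eM)$, and let $1\le T\le N$. Start KG from the prior or from any of its posteriors. The number $U$ of times $0\le n<T$ at which the state is not $\eta$-resolved satisfies*
$$
\mathbb EU\le C\ell\kappa\sqrt{T/\Lambda}.
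$$

The proof is in Appendices A.1 and A.2.

**Corollary 4.7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\ell=\sqrt N/(C_0\kappa)$ and $\eta=\ell/\lambda$. If $\ell^2\ge\log(eM)$, then the first $\eta$-resolved time $\tau$ satisfies $\mathbb P(\tau>N)\le N^{-3}$.*

*Proof.* Take $k=\lceil3\log_2N\rceil$ consecutive blocks of length $T=\lfloor N/k\rfloor$. The hypothesis implies $N\ge C_0^2\Lambda^4$, so $T\ge cN/\Lambda$ when $C_0$ is large. By Proposition 4.6 and Markov's inequality, a block has no resolved state with conditional probability at most $C\ell\kappa/\sqrt{T\Lambda}\le C/C_0$. Choose $C_0$ so that this is at most $1/2$, and multiply over the blocks. ∎

### 4.3 Guarantees on the Value and the Prior-value

Define two quantities of the prior,
$$
\rho=\sum_{\{i,j\}\in\mathcal P}\operatorname{Var}(\mu_i-\mu_j)^{-1/2},\qquad L=\mathbb E\big[\max_x\mu_x-\min_x\mu_x\big].
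$$

**Theorem 4.8.** *There is an absolute constant $C_1$ such that the following holds for every normal prior and every $N\ge1$. Set*
$$
\varepsilon_N=C_1\lambda^2\Lambda^6\log(eM)\,\frac{M}{\sqrt N},
$$
*or, if $\Sigma^0$ is diagonal, $\varepsilon_N=C_1\lambda\Lambda^2\log(eM)\sqrt{M/N}$. Then*
$$
R^{\rm KG}\le\min\{\varepsilon_N,\ \rho\,\varepsilon_N^2\}.
$$
*If $V>0$, then also*
$$
\frac{G^{\rm KG}}{G^*}\ge1-\frac{\min\{\varepsilon_N,\rho\,\varepsilon_N^2\}}{V},\qquad
\frac{F^{\rm KG}}{F^*}\ge1-\frac{\varepsilon_N+\sqrt{L\varepsilon_N}}{V}.
$$

*Proof.* If $\mathcal P$ is empty, then $V=0$ and there is nothing to prove. Otherwise $\rho\ge1/(2\lambda)$. Take $\ell,\eta,\tau$ from Corollary 4.7, so that $\varepsilon_N=(C_1/C_0)\log(eM)/\eta$.

If $\ell^2<\log(eM)$ and $C_1$ is large, both $\varepsilon_N$ and $\rho\varepsilon_N^2$ exceed $\lambda\sqrt{2\log M}\ge V$. All the claims are then immediate, so assume $\ell^2\ge\log(eM)$.

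Optional stopping, (1) and Corollary 4.7 give
$$
R^{\rm KG}\le\mathbb E[\mathrm{OC}^\tau;\ \tau\le N]+N^{-3}\lambda\sqrt{2\log M}.
$$
By Lemma 4.2, the first term is at most $\log(eM)/\eta$. By the same lemma and the tower property, it is also at most
$$
\frac1\eta\sum_{\mathcal P}\mathbb Ee^{-\eta|\mu_i-\mu_j|/2}\le\frac{2\rho}{\eta^2},
$$
where we bounded each prior density by its maximum. Since $\eta\le\sqrt N/\lambda$, the second term is at most $\frac12\min\{\varepsilon_N,\rho\varepsilon_N^2\}$ for large $C_1$. This proves the bound on $R^{\rm KG}$. The first ratio follows from $G^*\le V$.

For a fixed allocation $z$, the posterior covariance $\Sigma(z)$ is deterministic. Let $Y\sim\mathcal N(0,\Sigma(z))$. For any alternative $b$,
$$
V-v(z)\le\mathbb E\max_yY_y\le\sqrt{2\log M\,\max_y\operatorname{Var}(Y_y-Y_b)} .
$$
The middle term is also at most $\lambda\sqrt{2\log M}$.

On $\{\tau\le N\}$, apply this to the realized allocation, with $b$ the leader at time $\tau$. Since $\Sigma^N\preceq\Sigma^\tau$, the maximal variance is at most $2\max_y\Delta_y^\tau/\eta+\eta^{-2}$. Conditional Jensen gives $\mathbb E[\max_y\Delta_y^\tau;\tau\le N]\le L$. Hence
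$$
V-F^{\rm KG}\le\sqrt{2\log M\,(2L/\eta+\eta^{-2})}+N^{-3}\lambda\sqrt{2\log M}\le\sqrt{L\varepsilon_N}+\varepsilon_N .
$$
The second ratio follows from $F^*\le V$. ∎

Let $0<\delta<1$. Since $V\le L$, both ratios are at least $1-\delta$ as soon as $\varepsilon_N\le\delta^2V^2/(4L)$. Any $\delta<1/e$ gives a ratio above $1-1/e$.

## 5 Analysis of the Sharpness of the Bounds

The larger power of $M$ for correlated beliefs is necessary. Many nearly identical alternatives can occupy KG while it ignores a much more valuable measurement.

**Theorem 5.1.** *Let $M\ge4$ and $N\ge M^2\log M$. Among normal priors with covariance of rank two and all variances at most one:*

1. *there is one with $R^{\rm KG}\ge cM/\sqrt N$;*
2. *there is one for which both $G^{\rm KG}/G^*$ and $F^{\rm KG}/F^*$ are at most $C\sqrt{\log M}/M$.*

*Proof.* Let $m=\lfloor(M-2)/2\rfloor$. For a parameter $A\ge2$, put $u=A\sqrt N/(2m)$ and $\delta=1/(4u)$. With independent standard normal $\xi,\zeta$, define
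$$
\mu_i=\frac1{m\sqrt N}\Big(i\xi-\frac{Ai^2}{2m}\Big)\quad(-m\le i\le m),\qquad \mu_\star=\delta(\zeta-1).
$$
If $M$ is odd, duplicate alternative $0$.

Suppose $\star$ has not yet been measured. It is not the leader, because $\mu_0=0$. By (4),
$$
\nu_\star\le\delta^2h(4u)\le\delta^2e^{-7u^2/2}h(3u).
$$

Each measurement adds at most $1/N$ to the precision of $\xi$, so the posterior variance of $\xi$ stays in $[1/2,1]$. Measuring alternative $m$ therefore moves its posterior mean $\hat\xi$ with standard deviation at least $1/(3\sqrt N)$.

Alternatives $i$ and $i+1$ tie at $\hat\xi=(i+\frac12)A/m$. If $|\hat\xi|\le A$, then $\hat\xi$ is within $A/(2m)$ of a tie between the leader and a neighbor. By (3), $\nu_m\ge h(3u)/(3mN)$. Since $u^2\ge\log M$,
$$
\frac{\nu_\star}{\nu_m}\le\frac{3m^3}{4A^2}e^{-7u^2/2}<1 .
$$

So KG ignores $\star$ until $|\hat\xi|$ exceeds $A$. The martingale $\hat\xi$ has conditionally normal increments whose variances sum to at most $1/2$. By the exponential maximal inequality, the event $\mathcal E$ that $\star$ is never measured has probability at least $1-2e^{-A^2}$. Also, $(\xi,\mathbf 1_{\mathcal E})$ is independent of $\zeta$. On $\mathcal E$, the recommended alternative has true mean at most $|\xi|/\sqrt N$.

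For the first claim take $A=2$. Then $\mathbb P(\mathcal E,|\xi|\le2)\ge1/2$ and $2/\sqrt N\le8\delta$. Thus $R^{\rm KG}\ge\delta h(9)/2\ge cM/\sqrt N$.

For the second take $A=2\sqrt{\log M}$. We may assume $m\ge2A$, since the claim is trivial for bounded $M$. Then $N\delta^2\ge1$, and measuring only $\star$ shows that $G^*,F^*\ge\delta H(1,1/\sqrt2)$.

On the other hand, $\mathbb E\mu_\star^+\le\delta$. An allocation that omits $\star$ has value at most $N^{-1/2}$, and every allocation has value at most $N^{-1/2}+\delta$. Using also the independence of $\mathcal E$ and $\zeta$, we get
$$
G^{\rm KG},\,F^{\rm KG}\le N^{-1/2}+2\delta e^{-A^2}.
$$
Both ratios are thus at most $C(A/m+e^{-A^2})$. ∎

Taking $M$ of order $\sqrt{N/\log N}$ gives $R^{\rm KG}\ge c/\sqrt{\log N}$. These priors have rank two, so their maximal information gain is $O(\log N)$. Consequently KG satisfies no information-gain bound of the kind in [15, 16] uniformly over normal priors. The examples depend on $N$ and have nonconstant prior means.

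For independent beliefs, no policy improves on the worst-case rate of KG by more than logarithmic factors. The proof is in Appendix A.3.

**Proposition 5.2.** *For $N\ge M\ge2$, there is an independent normal prior with variances at most one and $R^*\ge c\sqrt{M/N}/\log M$.*

## 6 Comparison with the Optimal Policy for a Fixed Prior

Fix a prior with $\Sigma^0$ positive definite. Let $\Gamma$ be the difference between the two largest coordinates of $\mu$, and let $p$ be its continuous density on $[0,\infty)$.

**Theorem 6.1.** *We have $p(0)>0$, and for $N\ge2$,*
$$
\frac{p(0)}N-\frac{C}{N^{3/2}}\ \le\ R^*\ \le\ R^{\rm KG}\ \le\ \frac{p(0)}N+\frac{C\log^{18}N}{N^{5/4}} .
$$
*In particular, $R^{\rm KG}/R^*\to1$ and $G^{\rm KG}/G^*=1-O(N^{-5/4}\log^{18}N)$.*

The reduction to two nearly tied alternatives and the swap used in the lower bound follow [12]. The new step is Lemma 6.2, which shows that KG finds the right allocation by itself.

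We may assume that $N$ is large. Put
$$
\omega=\log N,\qquad\epsilon=\omega^9/\sqrt N,\qquad\delta=N^{-1/4}.
$$
Apply Corollary 4.7, with the general value of $\kappa$, to the budgets $N$ and $\lceil N^{3/4}\rceil$. This gives resolved times $\tau$ and $\tau'$, with parameters $\eta\asymp N^{1/2}\omega^{-6}$ and $\eta'\asymp N^{3/8}\omega^{-6}$.

Let $k_x$ be one plus the current number of measurements of $x$, and let $P=\operatorname{diag}(1/k_x)$. With $A=(\Sigma^0)^{-1}-I$, we have
$$
\Sigma=(P^{-1}+A)^{-1}=P+P(A\Sigma A-A)P .
$$
The first expression gives $cP\preceq\Sigma\preceq CP$, because $(\Sigma^0)^{-1}$ lies between positive multiples of $I$. Hence
$$
\Big|\Sigma_{xy}-\frac{\mathbf 1\{x=y\}}{k_x}\Big|\le\frac C{k_xk_y},\qquad \sigma_y^2\asymp\frac1{k_y}+\frac1{k_b}\quad(y\ne b).\tag{7}
$$

Let $\mathcal G$ be the event that $\tau\le N$, that $\tau'\le\lceil N^{3/4}\rceil$, and that $|\mu_x-\theta_x|\le\omega/\sqrt{k_x}$ for all $x$ at all times up to $N$. Posterior normality and a union bound give $\mathbb P(\mathcal G^c)\le CN^{-9/4}$. On $\mathcal G$,
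$$
|\mu_b-\mu_y-\Delta_y|\le C\omega\sigma_y .\tag{8}
$$
At time $\tau$, Definition 4.1 turns this into
$$
|\mu_b-\mu_y-\Delta_y|\le\Delta_y/2+C\omega^2/\eta .\tag{9}
$$
The same holds at $\tau'$ with $\eta'$ in place of $\eta$.

Let $\Gamma'$ be the difference between the second and third largest means, with $\Gamma'=\infty$ if $M=2$. The following lemma is proved in Appendix A.4.

**Lemma 6.2.** *There is a deterministic integer $m=N/2-O(\omega^{10}N^{3/4})$ such that, on $\mathcal G\cap\{\Gamma\le3\epsilon,\ \Gamma'>\delta\}$, KG measures each of the two best alternatives at least $m$ times.*

*Proof of Theorem 6.1.* Let $\varphi$ be the prior density. Let $\Omega_{ij}$ be the set of vectors $a$ with $a_i=a_j$ and all other coordinates smaller. Give it Lebesgue measure in the coordinates other than $i$. Then
$$
p(t)=\sum_{i\ne j}\int_{\Omega_{ij}}\varphi(a+te_i)\,da,\qquad \int_{\Omega_{ij}}|\varphi(a+te_i)-\varphi(a)|\,da\le Ct .
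$$
The inequality holds because $|\nabla\varphi|$ has uniformly bounded integrals over hyperplanes. Thus $p(0)>0$ and $|p(t)-p(0)|\le Ct$.

*Lower bound.* For $a\in\Omega_{ij}$, compare $\mu=a+te_i$ with $\mu=a+te_j$. Any policy can be simulated from $N$ independent variables $\xi_n\sim\mathcal N(\pm t/2,1)$. Answer a measurement of $i$ by $a_i+t/2+\xi_n$, and a measurement of $j$ by $a_i+t/2-\xi_n$. All other measurements have the same law under both hypotheses.

By the Neyman–Pearson lemma, the two probabilities of a wrong recommendation sum to at least $2\Phi(-t\sqrt N/2)$. Each error costs at least $t$. Since $\int_0^\infty t\Phi(-t)\,dt=1/4$,
$$
R^*\ge\int_0^\infty t\,(p(0)-Ct)\,\Phi(-t\sqrt N/2)\,dt\ge\frac{p(0)}N-CN^{-3/2}.
$$

*Upper bound.* The largest posterior mean is the Bayes recommendation, so we may bound $R^{\rm KG}$ by applying any other rule to the KG data. Let $S=\{y:\Delta_y^\tau\le\epsilon\}$. If $S$ has exactly two members and both are measured at least $m$ times, recommend the one whose first $m$ observations have the larger average. Otherwise recommend the leader at time $\tau$. If $\tau>N$, recommend arbitrarily.

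The event $\mathcal G^c$ contributes $O(N^{-2})$ to the expected loss, because $\max\mu-\min\mu$ has Gaussian tails. On $\mathcal G$, (9) shows that $S$ contains the best alternative and that every member of $S$ is within $3\epsilon$ of it. There are three cases.

- If $\Gamma>3\epsilon$, the loss is zero.
- The event $\{\Gamma\le3\epsilon,\Gamma'\le\delta\}$ has probability at most $C\epsilon\delta$, since $(\mu_i-\mu_j,\mu_j-\mu_k)$ has a bounded density for distinct $i,j,k$. It contributes at most $C\epsilon^2\delta=C\omega^{18}N^{-5/4}$.
- Otherwise $S$ is contained in the set of the two best alternatives. By Lemma 6.2, a loss occurs only if their first $m$ observations rank them wrongly.

Generate each alternative's sequence of observations in advance. Given $\mu$, the last event has probability $\Phi(-\Gamma\sqrt{m/2})$. Its contribution is at most
$$
\int_0^\infty t\,p(t)\,\Phi(-t\sqrt{m/2})\,dt\le\frac{p(0)}{2m}+Cm^{-3/2}\le\frac{p(0)}N+C\omega^{10}N^{-5/4}.
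$$
Adding the contributions completes the proof. ∎

## 7 Conclusion

The KG policy has finite-time guarantees under every normal prior, with no submodularity assumption. When prior variances are at most the noise variance and the budget is large, its worst-case opportunity cost is $\sqrt{M/N}$ for independent beliefs and $M/\sqrt N$ for correlated beliefs, up to logarithms. For a fixed nonsingular prior, it matches the optimal policy to first order. The correct logarithmic factors and the best dependence on $\lambda$ remain open.

## A Proofs

### A.1 Proof of Proposition 4.6 for Correlated Beliefs

We construct about $M$ matches that account for most unresolved steps. Superscript $0$ refers to the starting state, whose variances are at most $\lambda^2-1$.

**Step 1: a decreasing metric.** Put $d_n(i,j)=\|\Sigma^n(e_i-e_j)\|_\infty$. Let $Q$ be the diagonal matrix counting the measurements between times $k$ and $n$. Gaussian conditioning gives
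$$
\Sigma^n=\Sigma^k-\Sigma^kQ^{1/2}(I+Q^{1/2}\Sigma^kQ^{1/2})^{-1}Q^{1/2}\Sigma^k=(I+\Sigma^kQ)^{-1}\Sigma^k .
$$
The first expression yields $\Sigma^k-\Sigma^n\preceq\Sigma^kQ\Sigma^k$. Hence, on every sample path,
$$
\sum_{t=k}^{T-1}(g_i^t-g_j^t)^2\le T\,d_k(i,j)^2 .
$$
The second yields $d_0\le(1+T(\lambda^2-1))\,d_n\le\lambda^2T\,d_n$ for $n\le T$.

Let $q_n$ be the largest pseudometric bounded by each of $d_0,\dots,d_n$. This is the shortest-path distance for the edge lengths $\min_{k\le n}d_k$. It is $\mathcal F^n$-measurable and nonincreasing in $n$. Moreover,
$$
\frac{q_0}{\lambda^2T}\le q_n\le d_n,\qquad\Big(\sum_{t=n}^{T-1}(g^t_i-g^t_j)^2\Big)^{1/2}\le\sqrt T\,q_n(i,j).\tag{10}
$$
The last inequality holds because its left side is a pseudometric bounded by $\sqrt T\,d_k$ for every $k\le n$.

**Step 2: the cost of one match.** Define the *activity* of a match by $a_n=u_n^2/(\gamma_n+u_n)$, with $a_n=0$ if $u_n=0$. Suppose the match runs from $\alpha$ to $T$, and let $D$ be the $q_\alpha$-diameter of $A\cup A'$. We claim that
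$$
\mathbb E\Big[\sum_{n=\alpha}^{T-1}a_n\,\Big|\,\mathcal F^\alpha\Big]\le CD\sqrt T\,\Lambda^{3/2}.\tag{11}
$$

By (10), $u_n\le D\sqrt T$, so we may assume $D>0$. Fix $y_0\in A$. For $y\in A\cup A'$, the martingale $\theta_y-\theta_{y_0}$ has conditionally normal increments, whose variances after $\alpha$ sum to at most $TD^2$. The exponential moment bound for maxima shows that the right side of Lemma 4.5 is at most $CD\sqrt{T\log M}$.

If $\gamma_n+u_n\le D/\sqrt T$ or $\gamma_n+u_n>DT^{3/2}$, then $a_n\le D/\sqrt T$. Such steps contribute at most $D\sqrt T$. Cover the remaining range by $O(\Lambda)$ intervals $(w/2,w]$. On each of them $a_n\le2u_n^2/w$, so Lemma 4.5 proves (11).

**Step 3: lists.** To a list $(y_1,\dots,y_k)$ of distinct alternatives, associate the matches between $\{y_1,\dots,y_{l-1}\}$ and $\{y_l\}$ for $2\le l\le k$. Suppose the list contains $y$ and the overall leader $b$, and that $s=|g^n_y-g^n_b|>0$. We claim that
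$$
\text{the total activity of these matches at time } n\ \ge\ \frac{s^2}{\Delta_y+s}.\tag{12}
$$

Start at $y$. Pass in turn to the leader of each initial segment containing $y$, ending at $b$. Every change of alternative is between the contestants of a match, and no match is used twice. The gaps of these matches sum to $\Delta_y$, and their speeds sum to at least $s$. The Cauchy–Schwarz inequality and the monotonicity of $s^2/(\Delta_y+s)$ in $s$ give (12).

**Step 4: a small random family of lists.** We use the random-order clustering of [5, 6]. Order $\mathcal X$ uniformly at random, independently of the learning process, and include this order in $\mathcal F^0$. It affects neither the policy nor the leaders.

Let $K=\lceil\log_2M\rceil$ and $r_j=(1+1/K)^j$ for $j\in\mathbb Z$. Let $B_n(y,j)$ be the closed $q_n$-ball of radius $r_j$ about $y$. Let $o_n(y,j)$ be its first element in the random order.

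For each alternative $o$ and each $j$, maintain a list $\mathcal L(o,j)$ as follows.

- Initially it contains all $y$ with $o_0(y,i)=o$ for some $i\le j$. For fixed $o$ these sets are nested. Arrange them as initial segments of one list, so that they share their matches.
- At time $1\le n<T$, append each $y$ with $o_n(y,j)=o$ that is not already present, and open the corresponding match.

All matches run until $T$. Every member of $\mathcal L(o,j)$ is within current distance $r_j$ of $o$. So each match of this list has diameter at most $2r_j$ when it opens.

To count matches, condition on the learning process. When a set grows from size $k$ to size $k'$, its first element changes with probability $1-k/k'\le\log(k'/k)$. For fixed $y$, the expected number of distinct values of $o_0(y,j)$ is thus at most $1+\log M$. The expected number of initial matches is at most $M(1+\log M)$.

Let $J=K\lceil\log_2(\lambda^2T)\rceil$. By (10), $B_n(y,j)\subseteq B_0(y,j+J)$. A later match requires a change in some $o_n(y,j)$, so the expected number of later matches is at most
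$$
\sum_y\sum_j\log\frac{|B_0(y,j+J)|}{|B_0(y,j)|}\le MJ\log M .
$$
There are therefore at most $CM\Lambda^3$ matches in expectation.

Enumerate the matches in order of opening, and apply (11) at each opening time. Matches of diameter zero have no activity and are omitted. We obtain
$$
\mathbb E\sum_{\text{matches}}\ \sum_n\frac{a_n}{D}\le CM\sqrt T\,\Lambda^{9/2}.\tag{13}
$$

**Step 5: charging the unresolved steps.** Condition again on the learning process. At an unresolved time $n$, let $y$ be a witness, and write $s=s_{yx}$ and $q=q_n(y,b)$. By (2) and (10), $s\ge q/(16\lambda)$. Also $q>0$, since $0<s\le q\sqrt T$.

Let $j_0$ be the least integer with $r_{j_0}\ge Kq$. For $j\ge j_0$ we have $r_j+q\le r_{j+1}$, so
$$
B_n(b,j)\subseteq B_n(y,j+1)\subseteq B_n(b,j+2).
$$
As in the ball-growing argument of [2], some $j\in\{j_0,j_0+2,\dots,j_0+2K-2\}$ satisfies $|B_n(b,j+2)|\le2|B_n(b,j)|$. Otherwise a ball would have more than $2^K\ge M$ elements. For this $j$, we have $r_{j+1}\le e^2Kq$.

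With probability at least $1/2$, the first element $o$ of $B_n(b,j+2)$ lies in $B_n(b,j)$. In that case $o_n(b,j+1)=o_n(y,j+1)=o$, so $\mathcal L(o,j+1)$ contains both $b$ and $y$. Since $\Delta_y+s\le4\ell s$, (12) gives
$$
\sum_{\text{matches}}\frac{a_n}D\ge\frac{s}{4\ell}\cdot\frac1{2e^2Kq}\ge\frac{c}{\ell\lambda\Lambda}.
$$
Summing over unresolved times and comparing with (13) yields $\mathbb EU\le C\ell\lambda M\sqrt T\,\Lambda^{11/2}$, as required. ∎

### A.2 Proof of Proposition 4.6 for Independent Beliefs

Measuring $x$ now moves only $\theta_x$, with standard deviation $t_x^n=\Sigma^n_{xx}/\sqrt{1+\Sigma^n_{xx}}$. This quantity is nonincreasing in $n$, and $t_x^n\ge t^0_x/(\lambda^2T)$ for $n\le T$. For $j\in\mathbb Z$, put
$$
I_j=\{x:2^{j-5}<t_x^0\le2^j\lambda^2T\},\qquad J_j=\{x:t_x^0\le2^{j-5}\}.
$$
Each alternative belongs to $O(\Lambda)$ of the sets $I_j$.

For each nonempty $I_j$, take a balanced binary tree with one leaf for each member of $I_j$ and one leaf holding all of $J_j$. Its depth is $O(\Lambda)$. An alternative is *admitted* to tree $j$ once $t_x^n\le2^j$.

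Each internal node hosts a match between the admitted alternatives in its two subtrees, provided both sets are nonempty. When either set grows, close the match and open a new one. Close all matches at time $T$. A node above $k$ leaves hosts at most $k$ matches. So the matches can be indexed by a deterministic set of size at most $CM\Lambda^2$, where a match that never opens contributes zero.

At an unresolved time, let $x$ be the measured alternative and $y$ a witness. Since $s_{yx}>0$, we have $x\in\{y,b\}$ and $s_{yx}=t_x^n$. Lemma 4.3 gives $\max(t^n_y,t^n_b)<16t^n_x$. Choose $j$ with $2^{j-5}<t_x^n\le2^{j-4}$. Then $x\in I_j$, and both $y$ and $b$ are admitted to tree $j$, in different leaves.

Some match in this tree has $x$ as a contestant and has gap at most $\Delta_y$. If $x=b$, take the lowest common ancestor of $b$ and $y$. If $x=y$, take the lowest ancestor at which $y$ is not the leader of the admitted set. This match has $u_n>2^{j-5}$ and $\gamma_n+u_n\le\ell2^j$. Charge the step to it.

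For a match in tree $j$, let
$$
Q=4^{-j}\sum_{n=\alpha}^{\beta-1}\ \sum_{z\in A\cup A'}(g_z^n)^2 .
$$
Apply Lemma 4.5 with $w=\ell2^j$. Bound the maximum on its right side by the Euclidean norm, and use orthogonality of martingale increments. The expected number of steps charged to this match is then at most $C\ell\sqrt{\mathbb EQ}$.

A measurement of $x$ contributes to $O(\Lambda)$ matches in each tree with $2^j\ge t_x^n$, and to no others. Summing a geometric series over $j$ gives $\sum_{\text{matches}}Q\le C\Lambda T$. By Cauchy–Schwarz,
$$
\mathbb EU\le C\ell\sqrt{M\Lambda^2\cdot\Lambda T}=C\ell\sqrt{MT}\,\Lambda^{3/2}.
$$
This is the required bound. ∎

### A.3 Proof of Proposition 5.2

We adapt the change-of-measure argument of [1]. Define $t\ge0$ by $\Phi(-t)=1/M$, so that $t\le\sqrt{2\log M}$. Let the means be independent $\mathcal N(0,a^2)$ variables, where $a=\sqrt{M/N}/(4t+6)$. Put
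$$
J=[-t-1,\ t],\qquad I=[t+1/(1+t),\ t+2].
$$

Let $E_i$ be the event that $\mu_i\in aI$ and all other means lie in $aJ$. These events are disjoint. The bound $\Phi(-t)\le C\phi(t)/(1+t)$ gives $\mathbb P(Z\in I)\ge c/M$. Also $\mathbb P(Z\notin J)\le(1+e^{-1/2})/M$. Hence $\mathbb P(E_i)\ge c/M$.

Fix a policy. Let $\mathbb P_i$ be the law of its history given $E_i$, and let $\mathbb P_0$ be the law given that all means lie in $aJ$. Couple the two mean vectors so that they differ only in coordinate $i$. Convexity and the chain rule for relative entropy give
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\tfrac12a^2(2t+3)^2\,\mathbb E_0n_i,
$$
where $n_i$ counts the measurements of $i$.

Since $\sum_in_i=N$, the inequalities of Pinsker and Jensen yield
$$
\frac1M\sum_i\mathbb P_i(i\text{ is recommended})\le\frac1M+\frac14\le\frac34 .
$$
An error on $E_i$ costs at least $a/(1+t)$. Thus $R^*\ge ca/(1+t)\ge c\sqrt{M/N}/\log M$. ∎

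### A.4 Proof of Lemma 6.2

Work on the stated event, and let $i,j$ be the two best alternatives. For $y\in\{i,j\}$, we always have $\mu_b-\mu_y\le3\epsilon$.

**A lower bound on $\nu$.** At any time up to $N$, take $y\in\{i,j\}\setminus\{b\}$. By (7) and (8), $\sigma_y^2\ge c/N$ and $\Delta_y/\sigma_y^2\le C\omega^9\sqrt N$. Then (2), (3) and (5) give
$$
\nu\ge\exp(-C\omega^{18}N).\tag{14}
$$

**The two best alternatives are measured early.** At time $\tau'$, (9) gives $\Delta_y\le C\omega^2/\eta'$ for $y\in\{i,j\}$. The state is $\eta'$-resolved, so $\sigma_y^2\le C\omega^{14}N^{-3/4}$. By (7), $k_i,k_j\ge N^{2/3}$ from then on. In particular, $\theta_i$ and $\theta_j$ remain within $o(\delta)$ of their true means.

**Later decisions depend almost entirely on this pair.** Let $k_0=\omega^{10}N^{3/4}$. Suppose KG measures an alternative $x$ with $k_x\ge k_0$. This happens after $\tau'$, and (7) gives $s_{yx}\le C/k_0$ for all $y$. We claim that
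$$
H(\Delta_y,s_{yx})\le\delta\nu\qquad\text{whenever } y\ne b\text{ and }\{y,b\}\ne\{i,j\}.\tag{15}
$$

If $\sigma_y^2\ge\delta^2/\omega^3$, then $s_{yx}/\bar s_y\le\delta$ by (2). The claim follows from (3) and (4).

Otherwise, (7) shows that $\theta_y$ and $\theta_b$ are also within $o(\delta)$ of their true means. Since $\Gamma'>\delta$, this forces $b\in\{i,j\}$. Then $y\notin\{i,j\}$ and $\Delta_y\ge\delta/2$. By (4),
$$
H(\Delta_y,s_{yx})\le\exp(-c\delta^2k_0^2)=\exp(-c\omega^{20}N),
$$
and (14) proves the claim.

By (3) and (15), the leader is $i$ or $j$, and
$$
H(|\theta_i-\theta_j|,w_x)\ge(1-M\delta)\nu,\qquad\text{where } w_z=\frac{|\Sigma_{iz}-\Sigma_{jz}|}{\sqrt{1+\Sigma_{zz}}}.
$$
Every $z$ satisfies $H(|\theta_i-\theta_j|,w_z)\le\nu$. Thus (4) implies
$$
w_x\ge(1-M\delta)\max(w_i,w_j).
$$

By (7), $w_z=(1+O(N^{-2/3}))/k_z$ for $z\in\{i,j\}$. If $x\notin\{i,j\}$, then (7) would give $w_x\le(C/k_0)\max(w_i,w_j)$, a contradiction. Therefore $x\in\{i,j\}$ and
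$$
k_x\le\min(k_i,k_j)+C\delta N .
$$

It follows that every other alternative receives at most $k_0$ measurements. Considering the last measurement of the more frequently measured of $i$ and $j$ shows that $|k_i-k_j|\le Ck_0$ at time $N$. Both therefore receive at least $N/2-Ck_0$ measurements. ∎
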